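# Approximately optimal stationary policies for job scheduling on networks with interruptible setup and processing times

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the scheduling problem of Tian and Shone (2025), in which one server moves through a network to process Poisson streams of jobs and may interrupt a setup or a service at any time. Their stability theorem shows that some deterministic stationary policy has finite average holding cost when the traffic intensity $\rho$ is below one. We construct such a policy in polynomial time and prove that its cost is at most $C\kappa(g^*+\sum_i c_i)$. Here $g^*$ is the optimal cost, the $c_i$ are the holding cost rates and $C$ is an absolute constant. The factor $\kappa$ is at most $1+\ln\min\{1/(1-\rho),H\}$, where $H$ is the ratio of the largest to the smallest $c\mu$ index. The guarantee holds on every network and does not deteriorate with its size. We also show that the $K$-stop heuristics proposed for this problem can be unstable at arbitrarily low traffic intensities.

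*Keywords:* Job scheduling; polling systems; approximation algorithms; stability

## 1 Introduction

When a server can switch between queues instantaneously, linear holding costs are minimized by the $c\mu$-rule. Setup times make the problem much harder, because prompt attention to expensive jobs uses up capacity. If the setups are sequence-dependent, the server also faces a routing problem.

Tian and Shone (2025) encode sequence-dependent, interruptible setups by a network. Their Theorem 2.2 states that a deterministic stationary policy with finite average cost exists whenever $\rho<1$. The policy is a limit of solutions to finite dynamic programs whose size is exponential in the number of job types. As a practical alternative they propose the $K$-stop heuristics, which extend those of Duenyas and Van Oyen (1996). Their Theorem 3.5 gives stability of these heuristics for identical job types, and optimality if the network is also complete. Other cases are studied numerically.

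Several related results come from the literature on polling systems. Foss and Last (1996) proved stability under state-dependent routing. Bertsimas and Xu (1993) gave lower bounds for static policies on networks, together with bounds for dynamic policies that are mainly useful in light traffic or with short setups. Bertsimas and Niño-Mora (1999) derived convex relaxations for dynamic policies and used them to obtain heuristics. These last two papers are the closest to ours in their aims.

Performance guarantees are known in other settings. Hu, Dong and Perry (2022) proved asymptotic optimality for long setups and a prescribed visiting order. Smith et al. (2010) treated priority classes in the plane under heavy load, with a factor depending on the number of classes. Kempe and Klein (2018) studied deterministic weighted patrolling and obtained a factor logarithmic in the number of sites. We know of no published guarantee that is independent of the network and covers arbitrary rates, costs and loads.

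This paper makes the following contributions:

- We give a convex relaxation that is valid for all policies, including randomized and history-dependent ones.
- We turn its solution into a polling rule with state-independent routing, losing a factor $O(\kappa)$.
- We remove the memory and randomization of this rule at no extra cost. The result is a deterministic stationary policy whose actions can be computed in polynomial time.
- We prove that, for every $K$, the $K$-stop heuristic can be unstable when job types differ.

Section 2 states the model and the main theorem. Section 3 presents the relaxation, Section 4 constructs the policy and Section 5 concludes. The longer proofs are in the appendices.

## 2 Problem Formulation

We use the model of Tian and Shone (2025). Let $(V,E)$ be a connected graph with demand points $D=\{1,\dots,d\}\subseteq V$. Jobs arrive at $i\in D$ in independent Poisson streams of rate $\lambda_i>0$. A state $(v,x)\in V\times\mathbb N_0^d$ records the server's position and the queue lengths.

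The server may attempt to switch to an adjacent node, which succeeds at rate $\tau>0$, or it may stay where it is. If it stays at $i\in D$ and $x_i>0$, it completes jobs at rate $\mu_i>0$. Costs accrue at rate $f(x)=\sum_i c_ix_i$, with $c_i>0$.

Choose the time unit so that $\sum_i\lambda_i+\max\{\mu_1,\dots,\mu_d,\tau\}=1$. The rates are then the transition probabilities of the uniformized Markov decision process (MDP). The average cost of a policy $\theta$ is
$$g_\theta(v,x)=\liminf_{n\to\infty}\frac1n\,\mathbb E_\theta\Big[\sum_{t=0}^{n-1}f(x(t))\;\Big|\;v(0)=v,\ x(0)=x\Big].$$
Let $g^*$ be its infimum over all admissible policies and initial states. Put
$$\rho_i=\frac{\lambda_i}{\mu_i},\qquad \rho=\sum_{i\in D}\rho_i,\qquad \bar c=\sum_{i\in D}c_i,\qquad H=\frac{\max_i c_i\mu_i}{\min_i c_i\mu_i},$$
and, for $\rho<1$,
$$\kappa=1+\min\Big\{\ln\frac1{1-\rho},\ \ln H,\ d\Big\}.$$

**Theorem 2.1 (Approximate optimality).** *There is an absolute constant $C$ with the following property. For every network and all parameters with $\rho<1$, there is a deterministic stationary policy $\theta$ whose average cost $g_\theta$ is finite, does not depend on the initial state and satisfies*
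$$g_\theta\le C\kappa\,(g^*+\bar c).$$
*For rational data, a description of $\theta$ can be computed in polynomial time. The action in any state can be computed in time polynomial in the binary lengths of the data and the state.*

The factor is bounded uniformly over all networks and loads when $H$ is bounded. It is also bounded uniformly over all networks and costs when $\rho$ is bounded away from one. The additive term $\bar c$ is the cost of holding one job of each type. It can be dropped when traffic is heavy or switching is slow.

**Corollary 2.2.** *If $\rho<1$ and $\tau(1-\rho)\max_i(c_i/\lambda_i)\le\rho\bar c/2$, then $g_\theta\le(3C\kappa/\rho)\,g^*$.*

No guarantee of this kind is possible for the $K$-stop heuristics.

**Proposition 2.3.** *For every $\bar\rho>0$ there is a system with two demand points and $\rho<\bar\rho$ in which the $K$-stop heuristic has infinite average cost for every $K\ge1$.*

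Theorem 2.1 is proved in Section 4.3, and the other two statements in Appendices E and F. If $d=1$, it is optimal to go to the demand point and stay there. From now on we assume $d\ge2$ and $\rho<1$.

We write $a\lesssim b$ if $a$ is at most an absolute constant times $b$. Time not spent processing is given the index $0$, with $\rho_0=1-\rho$ and $D_0=D\cup\{0\}$. For $A\subseteq D$, define
$$\bar A=D_0\setminus A,\qquad \sigma(A)=\sum_{j\in\bar A}\rho_j,\qquad \nu(A)=\sum_{i\in A}\frac{\lambda_i}{\mu_i^2},\qquad w(A)=\sum_{i\in A}\frac{x_i}{\mu_i}.$$

We will repeatedly use the following balance of work. In continuous time, consider an interval between stopping times whose length $L$ has finite mean. Let $B_i$ be the time spent processing type $i$ in the interval, let $B_0$ be the remaining time, and write $B(A)=\sum_{j\in A}B_j$. The change in $w(A)$ is
$$\Delta w(A)=(1-\sigma(A))L-B(A)+M(A)=B(\bar A)-\sigma(A)L+M(A).\tag{1}$$
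The term $M(A)$ collects the compensated arrival and completion processes. These are orthogonal martingales, so, conditionally on the past,
$$\mathbb E M(A)=0,\qquad \mathbb E M(A)^2=\sum_{i\in A}\mathbb E[\lambda_iL+\mu_iB_i]/\mu_i^2.\tag{2}$$

## 3 A convex relaxation

Fix a demand point $r$, called the *root*. Let $\delta_v$ be the graph distance from $r$ to $v$, divided by $\tau$. For an edge $a$, let $\delta_a$ be the larger of the values at its ends.

The relaxation has three kinds of variables:

- $\omega_i$ is a target sojourn time for type $i\in D$.
- $y_a\ge0$ is a traversal rate for edge $a$.
- $\ell_i>0$, for $i\ne r$, represents the processing time in a trip from $r$ that serves $i$. We set $\ell_r=0$.

Write $\Omega(A)=\sum_{i\in A}\rho_i\omega_i$ and
$$J_p=\sum_{a\in E}\frac{y_a\delta_a^{p-1}}{\tau}+\sum_{i\in D\setminus\{r\}}\frac{\rho_i\delta_i^p}{\ell_i},\qquad p=1,2.$$
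For $q\in\{1/8,1/16,\dots\}$ with $q\ge\rho_0$, let $D_q=\{i\in D:\rho_i>q\}$ and
$$X_q=\Big\{\chi\in[0,1]^D:\ \sum_i\rho_i\chi_i\le q,\ \ \chi_i=0\text{ for }i\in D_q\Big\}.$$
With $C_0=2\cdot10^5$, the relaxation minimizes $\sum_i c_i\lambda_i\omega_i$ subject to
$$
\begin{aligned}
&\text{(C1)}&&\omega_i\ge\max\{\omega_r,1/\lambda_i\}\qquad(i\in D),\\
&\text{(C2)}&&\textstyle\sum_{a\text{ leaving }U}y_a\ge1/\omega_i\qquad(U\subseteq V\setminus\{r\},\ i\in U\cap D),\\
&\text{(C3)}&&J_1\le C_0\rho_0,\\
&\text{(C4)}&&\textstyle J_2+\sum_i\rho_i\ell_i\le C_0\omega_r,\\
&\text{(C5)}&&\textstyle J_2+\sum_i\rho_i\ell_i\chi_i+\nu(D_q)\le C_0\,q\sum_i\rho_i\omega_i(1-\chi_i)\qquad(q\text{ as above},\ \chi\in X_q).
\end{aligned}
$$
Let $\Gamma$ be the least optimal value over all roots.

Constraints (C2) and (C3) require frequent visits within the spare capacity. Constraint (C4) limits long absences from the root. Constraint (C5) reflects the fact that a heavily loaded group of queues recovers slowly from an interruption. We note that (C1) implies
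$$\nu(\{i\})\le\rho_i^2\omega_i,\qquad \Omega(A)\ge(1-\sigma(A))\,\omega_r.\tag{3}$$

**Lemma 3.1 (Lower bound).** $\Gamma\le g^*+\bar c$.

The proof is in Appendix A. It combines an analysis of excursions from the root with a work decomposition law of the kind used by Boxma and Groenendijk (1987) and Bertsimas and Niño-Mora (1999).

**Lemma 3.2.** *The value $\Gamma$ is finite. In polynomial time one can find a root and a feasible solution of value at most $3\Gamma$ for which $\Omega(D)\le2H\omega_r$.*

*Proof.* Fix $r$. Taking $y_a=\rho_0\tau/|E|$, $\ell_i=\delta_i/\rho_0$ and a sufficiently large common value for the $\omega_i$ gives a feasible solution of polynomial binary length. Together with (C1), (C3) and (C4), this confines the relevant values of $\omega_i$ and $\ell_i$ to a range containing polynomially many powers of two.

Replace each reciprocal $1/z$ of a variable by its linear interpolant at these powers. The interpolant is convex and lies between $1/z$ and $9/(8z)$. We obtain a linear program whose solutions are feasible for the relaxation. Its value is larger by a factor of at most $9/8$, as we see by multiplying $\omega$ and $\ell$ by $9/8$.

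Constraints (C2) are separated by minimum cuts and (C5) by fractional knapsack problems. The ellipsoid method therefore solves the program in polynomial time (Grötschel, Lovász and Schrijver, 1988). Choose the best root.

Finally, add the current value of $\Omega(D)/H$ to every $\omega_i$. This preserves feasibility. Since $c_i\lambda_i=c_i\mu_i\rho_i$, it at most doubles the objective. It also at most doubles $\Omega(D)$, which gives the last claim. $\square$

## 4 Tour-based policies

Throughout this section we fix the solution supplied by Lemma 3.2.

### 4.1 Tours

A *tour* $e$ is a closed walk from $r$ with at most one designated stop at each demand point. We also allow a *waiting tour*, which consists of an exponentially distributed wait at $r$ followed by a stop there.

Let $s_{e,0}>0$ be the mean travel or waiting time of $e$. A stop at $i$ has a *nominal length* $s_{e,i}>0$, and $s_{e,i}=0$ if there is no such stop. Write $s_e(A)=\sum_{j\in A}s_{e,j}$ and $s_e=s_e(D_0)$.

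**Lemma 4.1.** *In polynomial time one can construct tours and weights $z_e>0$ such that*
$$
\begin{aligned}
&\text{(T1)}&&\textstyle\sum_ez_es_{e,j}=\rho_j\qquad(j\in D_0),\\
&\text{(T2)}&&s_{e,i}\lesssim\rho_i\omega_i\qquad(i\in D),\\
&\text{(T3)}&&\textstyle\sum_ez_es_e^2\lesssim\omega_r,\\
&\text{(T4)}&&\textstyle\sum_ez_es_e(\bar A)^2+\nu(A)\lesssim\sigma(A)\Omega(A)\qquad(A\subseteq D,\ \sigma(A)\le1/8).
\end{aligned}
$$

The proof is in Appendix B. We decompose $y$ into trees by arborescence packing, as Post and Swamy (2015) do for minimum latency problems. We then cut the trees using a variant of the tour partitioning method of Haimovich and Rinnooy Kan (1985).

### 4.2 An auxiliary polling system

For a parameter $\alpha\ge1$, put $p_{e,i}=s_{e,i}/(\alpha\rho_i\omega_i)$. By (T2), $p_{e,i}\le1/2$ once $\alpha$ exceeds an absolute constant, which we assume.

The server performs tours drawn independently with probabilities proportional to $z_e$. On reaching a stop at $i$, it gives one *time slice* to each job then present. A slice ends when the job is completed or when an independent timer of rate $\mu_i(1-p_{e,i})/p_{e,i}$ rings. Its length is therefore exponential with mean $p_{e,i}/\mu_i$. Nothing is processed during a wait.

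This is a preemptive version of binomial-gated service (Levy, 1991), and it has the branching property of Resing (1993). Let $P$ be the transition operator of the queue length vector at the starts of tours.

**Lemma 4.2.** *The operator $P$ has a unique invariant law $\pi$, and $\pi$ has finite second moments. For every polynomial $\varphi$ of degree at most two and every $x$, $P^n\varphi(x)$ converges geometrically to $\pi(\varphi)$.*

Let $\bar g$ be the average cost of this system, namely the mean cost of a tour under $\pi$ divided by its mean length. To bound it, set $\omega_0=\infty$ and define
$$A_u=\{i\in D:\omega_i<u\},\qquad G(u)=\sum_{j\in D_0}\rho_j\min\{\omega_j,u\}=\Omega(A_u)+u\,\sigma(A_u),$$
$$I=\int_{\omega_r}^\infty\frac{\sigma(A_u)\Omega(A_u)}{G(u)^2}\,du.$$

**Proposition 4.3.** *There is an absolute constant $C_1$ such that $\alpha\ge C_1(1+I)$ implies $\bar g\lesssim\alpha\sum_ic_i\lambda_i\omega_i$.*

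Both statements are proved in Appendix C. The integral $I$ measures how fluctuations accumulate across the time scales $\omega_i$, and it is the only source of the factor $\kappa$.

**Lemma 4.4.** $I\le\min\{\ln(1/\rho_0),\ 1+\ln(2H),\ d\}$.

*Proof.* We have $G(\omega_r)=\omega_r$, and $G'(u)=\sigma(A_u)$ except at finitely many points. Since $\sigma(A_u)\le G(u)/u$,
$$I\le\int_{\omega_r}^\infty\Big(\frac1u-\frac{G'(u)}{G(u)}\Big)du=\lim_{u\to\infty}\ln\frac{u}{G(u)}=\ln\frac1{\rho_0}.$$
Next, $\Omega(A_u)\le\min\{G(u),2H\omega_r\}$. Substituting $z=G(u)$ gives
$$I\le\int_{\omega_r}^\infty\frac{\min\{z,2H\omega_r\}}{z^2}\,dz=1+\ln(2H).$$
Finally, $A_u$ takes at most $d$ nonempty values, and each contributes at most $\int_0^\infty\sigma\Omega(\Omega+u\sigma)^{-2}du=1$. $\square$

### 4.3 A deterministic stationary policy

The auxiliary system remembers its tour and uses random timers. It may also wait at a nonempty demand point, which the MDP does not allow. All three features can be removed.

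**Proposition 4.5.** *The MDP has a deterministic stationary policy $\theta$ whose average cost is independent of the initial state and at most $\bar g+\bar c$. For rational data its cost is at most $\bar g$, and it can be constructed and evaluated in polynomial time.*

In each state, $\theta$ copies the action of the most favorable state of the auxiliary system that is compatible with the observed one. This adapts the policy switching idea of Chang, Givan and Chong (2004). The choice is tractable because the relative values of the auxiliary system are quadratic polynomials. Appendix D gives the proof.

*Proof of Theorem 2.1.* By Lemma 4.4 we can choose an integer $\alpha$ with $C_1(1+I)\le\alpha\lesssim\kappa$. Propositions 4.3 and 4.5, together with Lemma 3.2, give $g_\theta\lesssim\kappa\Gamma+\bar c<\infty$. Lemma 3.1 gives the stated bound. For rational data, every step takes polynomial time. $\square$

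## 5 Conclusions

On any network, the condition $\rho<1$ yields an efficiently computable deterministic stationary policy with cost $O(\kappa(g^*+\bar c))$. The proof also shows that the convex relaxation determines $g^*+\bar c$ within a factor $O(\kappa)$. In contrast, the stability of the $K$-stop heuristics does not extend to heterogeneous job types.

The constant in Theorem 2.1 is large and has not been optimized. We have not shown that either $\kappa$ or $\bar c$ is necessary. The additive term matters when most queues are usually empty, and we leave a purely multiplicative guarantee in that regime open.

# Appendices

## A Proof of Lemma 3.1

**Step 1: a stationary regime.** Take a policy and an initial state with finite average cost $g$. Average the laws of the state-action pair over the first $n$ steps, along a subsequence attaining the lower limit. These laws are tight because $f$ has finite sublevel sets. Any limit satisfies the balance equations and has mean cost at most $g$.

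Hence some randomized stationary policy has a positive recurrent class with mean cost at most $g$. Run it in stationarity on this class, making its steps at the points of a unit-rate Poisson process. Put
$$\omega_i=(\mathbb Ex_i+1)/\lambda_i,$$
and let $r$ minimize $\omega_i$. Then (C1) holds and the objective is at most $g+\bar c$. It remains to find $y$ and $\ell$.

By truncation and dominated convergence, any function with an integrable one-step increment has mean drift zero. Applied to $x_i$, this shows that type $i$ is processed for a fraction $\rho_i$ of the time. Applied to $w(A)^2$, it gives
$$\nu(A)+\mathbb E\big[w(A);\text{ no type in }A\text{ is being processed}\big]=\sigma(A)\,\mathbb Ew(A)\le\sigma(A)\Omega(A).\tag{4}$$

**Step 2: excursions.** An excursion starts when the server leaves $r$ and ends when it returns. For a quantity $Y$ attached to an excursion, let $\langle Y\rangle$ be its mean per excursion multiplied by the rate of excursions. Put $\|Y\|=\langle Y^2\rangle^{1/2}$.

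In the notation of (1), we have $\langle L\rangle\le1$, $B_r=0$ and $\langle B_i\rangle=\rho_i$ for $i\in D\setminus\{r\}$. By (2), $\|M(A)\|^2\le2\nu(A)$.

The quantity $(\Delta x_i)^2$ is at most the total variation of $x_i^2$ during the excursion. The upward and downward variations of $x_i^2$ both have mean rate $\lambda_i(2\mathbb Ex_i+1)$. Therefore $\|\Delta w(\{i\})\|\le2\rho_i\sqrt{\omega_i}$, and (1) and (3) give $\|\rho_iL-B_i\|\le4\rho_i\sqrt{\omega_i}$. Taking first $i=r$ and then any $i\in D$, we obtain
$$\|L\|\le4\sqrt{\omega_r},\qquad\|B_i\|\le8\rho_i\sqrt{\omega_i}.\tag{5}$$

Let $Y$ be the change in $w(A)$ since the start of the current excursion. Since $((Y+h)^+)^2\le(Y^+)^2+2Y^+h+h^2$, the drift of $(Y^+)^2$ is at most
$$2w(A)\mathbf 1\{\text{no type in }A\text{ is being processed}\}+\sum_{i\in A}\frac{\lambda_i+\mu_i\mathbf 1\{i\text{ is being processed}\}}{\mu_i^2}.$$
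This expression is nonnegative. Dynkin's formula, with localization and Fatou's lemma, and (4) give $\|(\Delta w(A))^+\|^2\le2\sigma(A)\Omega(A)$.

By (1), $B(\bar A)\le(\Delta w(A))^++\sigma(A)L+|M(A)|$. Using (3)–(5), we conclude that
$$\|B(\bar A)\|^2\le49\,\sigma(A)\Omega(A)\qquad\text{if }\sigma(A)\le1/2.\tag{6}$$

Let $n\ge2$ be the number of edges in the excursion, including the one that starts it, and put $t=n/\tau$. Switches occur at a mean rate of at most $\tau\rho_0$, so $\langle t\rangle\le\rho_0$.

Let $B'\le B_0$ be the time spent switching during the excursion. The count $n-1$ has compensator $\tau B'$. Hence $\langle1\rangle\le\tau\langle B'\rangle$ and
$$\|(n-1)/\tau-B'\|^2=\langle B'\rangle/\tau\le\|B'\|^2,$$
where the last step uses $\langle B'\rangle^2\le\langle1\rangle\|B'\|^2$. Since $n\le2(n-1)$, it follows that $\|t\|\le4\|B_0\|$.

**Step 3: the remaining variables.** Let $y_a$ be $64$ times the traversal rate of edge $a$. By Cauchy–Schwarz and (5), excursions that visit $i\ne r$ occur at rate at least
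$$\langle B_i\rangle^2/\|B_i\|^2\ge1/(64\omega_i).$$
Each of them crosses every cut separating $i$ from $r$. This proves (C2).

For $i\in D$, put $\tilde B_i=\min\{B_i,32\rho_i\omega_i\}$, and let $\tilde L=\sum_{i\in D}\tilde B_i$. The inequality $(z-b)^+\le z^2/(4b)$ and (5) give $\langle\tilde B_i\rangle\ge\rho_i/2$ for $i\neq r$. Define
$$\ell_i=\langle\tilde B_i\tilde L\rangle/\rho_i.$$
For $i\ne r$, Cauchy–Schwarz gives $\rho_i/\ell_i\le4\langle\tilde B_i/\tilde L\rangle$, with $0/0=0$.

Every node and edge of an excursion has $\delta\le t$. Consequently $J_p\le(64+4)\langle t^p\rangle$, so
$$J_1\le68\rho_0,\qquad J_2\le1088\|B_0\|^2.$$
This proves (C3). Constraint (C4) follows from (5), since $B_0\le L$ and $\sum_i\rho_i\ell_i=\|\tilde L\|^2\le\|L\|^2$.

For any $A\subseteq D$ we have $\tilde L\le B(\bar A)+32\Omega(A)$, and hence
$$\sum_{i\in D\setminus A}\rho_i\ell_i\le\|B(\bar A)\|^2+32\,\sigma(A)\Omega(A).$$
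Together with (4) and (6), this gives
$$J_2+\sum_{i\in D\setminus A}\rho_i\ell_i+\nu(A)\le54000\,\sigma(A)\Omega(A)\qquad\text{if }\sigma(A)\le1/2.\tag{7}$$

It suffices to check (C5) at a vertex $\chi$ of $X_q$. Such a vertex has at most one fractional coordinate. The set $A=\{i:\chi_i=0\}$ therefore contains $D_q$ and has $\sigma(A)\le\rho_0+2q\le3q<1/2$. Thus (7) implies (C5).

We have shown that $\Gamma\le g+\bar c$. Taking the infimum over $g$ completes the proof. $\square$

## B Proof of Lemma 4.1

We use the following theorem of Bang-Jensen, Frank and Jackson (1995), in the polynomial-time weighted form of Post and Swamy (2015).

*Suppose a digraph has nonnegative rational arc capacities, and every node other than $r$ has incoming capacity at least equal to its outgoing capacity. In polynomial time one can find weighted out-arborescences rooted at $r$, not necessarily spanning, with two properties. The total weight using any arc is at most its capacity. The total weight containing any node $v\ne r$ is at least the minimum capacity of an $r$–$v$ cut.*

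Give both orientations of each edge $a$ capacity $y_a$. (Irrational capacities can first be rounded up by a factor of at most two, which affects only constants.) We obtain trees $F$ with weights $z_F$ that use edge $a$ with total weight at most $2y_a$. By (C2),
$$\gamma_i:=\sum_{F\ni i}z_F\ge1/\omega_i\qquad(i\in D\setminus\{r\}).$$
Discard any tree without edges.

**Cutting the trees.** Walk around $F$ in depth-first order. At the first visit to each demand point $i\ne r$, insert a stop of nominal length $\rho_i/\gamma_i\le\rho_i\omega_i$. Give each activity of this walk a label and a mass:

- A traversal of $a$ has label $\delta_a$ and mass $1/(\tau\delta_a)$.
- A stop at $i$ of length $s$ has label $\delta_i$ and mass $s/\ell_i$.

Spread the mass $m$ uniformly over each activity. Writing $\delta$ for the label, we have
$$\sum_Fz_F\int\delta^p\,dm\le4J_p,\qquad p=1,2.\tag{8}$$
The first and last traversals each have mass one. We can therefore cut the walk into consecutive pieces of equal mass lying in $[1/2,1]$.

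The labels met by a piece differ by a factor of at most six. To see this, let the extreme labels be $k_1/\tau$ and $k_2/\tau$, where $1\le k_1\le k_2$ are integers. For every integer $k$ strictly between them, the piece contains a whole traversal with label $k/\tau$, which has mass $1/k$. Hence $\ln(k_2/(k_1+1))\le1$, and so $k_2\le6k_1$.

Turn each piece into a tour $e$ of weight $z_F$. Keep its portions of stops, complete its at most two partial traversals, and join both ends to $r$ by shortest paths. The mean travel time is at most five times the largest label. Thus $s_{e,0}^p\lesssim\int_e\delta^p\,dm$, and (8) gives
$$\sum_ez_es_{e,0}^p\lesssim J_p,\qquad p=1,2.\tag{9}$$
Since $\sum_{i\in D\setminus\{r\}}s_{e,i}/\ell_i\le1$, Cauchy–Schwarz gives
$$\sum_ez_es_e(D\setminus A)^2\le\sum_ez_e\sum_{i\in D\setminus A}s_{e,i}\ell_i=\sum_{i\in D\setminus A}\rho_i\ell_i.\tag{10}$$
Pieces lying inside the same stop give identical tours, which we merge by adding their weights. This leaves $O(|V|)$ tours per tree, and they can be listed in polynomial time.

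**Normalization.** Divide all weights by a large absolute constant, and multiply all stop lengths by that constant. By (9) and (C3), we can arrange that $b:=\sum_ez_es_{e,0}\le\rho_0/2$. The bounds (9) and (10) still hold up to constants.

Add a waiting tour of weight $1/\omega_r$, with mean wait $(\rho_0-b)\omega_r$ and stop length $\rho_r\omega_r$. Properties (T1) and (T2) now hold. The waiting tour contributes at most $\sigma(A)^2\omega_r$ to $\sum_ez_es_e(\bar A)^2$. Taking $A=\emptyset$ and using (C4) gives (T3).

For (T4), let $q$ be the least power of two that is at least $\sigma(A)$. The indicator of $D\setminus A$ belongs to $X_q$, so (C5) yields
$$J_2+\sum_{i\in D\setminus A}\rho_i\ell_i+\nu(D_q)\le2C_0\,\sigma(A)\Omega(A).$$
By (3), we also have $\nu(A\setminus D_q)\le q\,\Omega(A)$ and $\sigma(A)^2\omega_r\le\sigma(A)\Omega(A)$. These bounds, with (9) and (10), prove (T4). $\square$

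## C Proofs of Lemma 4.2 and Proposition 4.3

*Proof of Lemma 4.2.* In this proof only, constants may depend on the instance. Start a random tour from $x$, and let $w$ and $w'$ be the initial and final values of $w(D)$. Induction over the stops gives $\mathbb EL^2=O(1+w^2)$. Every demand point has a stop with positive probability, so $\mathbb EL\ge bw$ for some $b>0$.

Put $Y=w-\rho_0L$ and $Z=B_0+|M(D)|$. By (1) and (2), $0\le w'\le Y+Z$ and $\mathbb EZ^2=O(1+w)$. It follows that $Y^+\le\min\{w,Y+Z\}$, and hence $(Y^+)^2\le w(Y+Z)$. Therefore
$$\mathbb E(w')^2\le\mathbb E(Y^++Z)^2\le(1-\rho_0b)w^2+O(1+w^{3/2}).$$
Thus $1+w^2$ satisfies a geometric drift condition outside a finite set. The empty state is accessible from every state and has a self-loop. The geometric ergodic theorem (Meyn and Tweedie, 1993, Theorem 15.0.1) now gives a unique invariant law that integrates $1+w^2$, with geometric convergence for every function that is $O(1+w^2)$. $\square$

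*Proof of Proposition 4.3.* Let $x$ have law $\pi$, and define
$$\xi_i=\frac{x_i}{\alpha\lambda_i\omega_i}\ \ (i\in D),\qquad\xi_0=1,\qquad T=\sum_{j\in D_0}\rho_j\xi_j,\qquad N^2=\max_{j\in D_0}\mathbb E\xi_j^2.$$
By Lemma 4.2, $1\le N<\infty$. The main task is to prove $N^2\le2$.

Let $\mathbb E_e$ and $\|\cdot\|_e$ denote the expectation and $L^2$ norm when tour $e$ is run from this random $x$. Put $\langle Y\rangle=\sum_ez_e\mathbb E_eY$ and $\|Y\|=\langle Y^2\rangle^{1/2}$. Stationarity and (1) give $\langle B_i\rangle=\rho_i\langle L\rangle$ for $i\in D$, while $\langle B_0\rangle=\rho_0$ by (T1). Hence
$$\langle L\rangle=1,\qquad\|M(A)\|^2=2\nu(A).$$

**Step 1: fluctuations during a tour.** The number $n_i$ of slices at a stop at $i$ is at most $x_i$ plus the number of type $i$ arrivals during the tour. Thus
$$\|n_i\|_e\le\alpha\lambda_i\omega_iN+\lambda_i\|L\|_e+\sqrt{\lambda_i\mathbb E_eL}\le\alpha\lambda_i\omega_iN+2\lambda_i\|L\|_e+1.$$
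Each slice is exponential with mean $s_{e,i}/(\alpha\lambda_i\omega_i)$. A sum of $n$ independent unit exponentials has second moment at most $2n^2$. Using (C1) and (T2), we get
$$\|B_i\|_e\lesssim Ns_{e,i}+\rho_i\|L\|_e/\alpha,\qquad\|B_0\|_e\le\sqrt2\,s_{e,0}.$$
Sum these inequalities and take $C_1$ large. This gives
$$\|L\|_e\lesssim Ns_e,\qquad\|B_j\|_e\lesssim N(s_{e,j}+\rho_js_e)\quad(j\in D_0).\tag{11}$$

We claim that, for all $i\in D$ and $A\subseteq D$,
$$\|\Delta w(\{i\})\|^2\lesssim N^2\rho_i^2\omega_i,\qquad\|\Delta w(A)\|^2\lesssim N^2\sigma(A)\Omega(A).\tag{12}$$
Properties (T1) and (T2) give $\sum_ez_es_e(A)^2\lesssim(1-\sigma(A))\Omega(A)$. The first form of (1), with (3), (11) and (T3), then gives
$$\|\Delta w(A)\|^2\lesssim N^2(1-\sigma(A))\Omega(A).$$
This proves the first bound in (12), and also the second when $\sigma(A)>1/8$. When $\sigma(A)\le1/8$, the second form of (1) gives
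$$\|\Delta w(A)\|^2\lesssim N^2\Big(\sum_ez_es_e(\bar A)^2+\sigma(A)^2\omega_r\Big)+\nu(A),$$
and we apply (T4) and (3).

**Step 2: stationary identities.** Given $x$, the mean of $B_i$ in tour $e$ is $s_{e,i}\xi_i$ plus a contribution from arrivals before the stop. This contribution lies between $0$ and $s_{e,i}\mathbb E_e[L\mid x]/(\alpha\omega_i)$. We can therefore write
$$\sum_ez_e\mathbb E_e[B_j\mid x]=\rho_j(\xi_j+\eta_j)\qquad(j\in D_0),$$
with $\eta_j\ge0$ and $\eta_0=0$. By (11), Cauchy–Schwarz and (T1)–(T3),
$$(\mathbb E\eta_i^2)^{1/2}\lesssim\frac{N\sum_ez_es_{e,i}s_e}{\alpha\rho_i\omega_i}\lesssim\frac{N\sqrt{\rho_i^2\omega_i\,\omega_r}}{\alpha\rho_i\omega_i}\le\frac N\alpha.\tag{13}$$
Put $\eta=\sum_j\rho_j\eta_j$. Since $\sum_{j\in D_0}\rho_j=1$, equation (1) gives
$$\sum_ez_e\mathbb E_e[\Delta w(A)\mid x]=\sum_{i\in A}\rho_i(T-\xi_i+\eta-\eta_i)=\sum_{j\in\bar A}\rho_j(\xi_j-T+\eta_j-\eta).\tag{14}$$

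We have $w(A)=\alpha\sum_{i\in A}\rho_i\omega_i\xi_i$, and stationarity gives
$$2\langle w(A)\Delta w(A)\rangle+\|\Delta w(A)\|^2=0.$$
Use the first form of (14) for singletons and the second for arbitrary $A$, and apply (12) and (13). Write $m_j=\mathbb E[\xi_jT]$. With $\beta=C_2N^2/\alpha$ for a suitable absolute constant $C_2$, we obtain
$$\mathbb E\xi_j^2\le m_j+\beta,\tag{15}$$
$$\sum_{i\in A}\sum_{j\in\bar A}\rho_i\omega_i\rho_j\big(m_i-\mathbb E[\xi_i\xi_j]\big)\le\beta\,\sigma(A)\Omega(A).\tag{16}$$
Inequality (15) also holds for $j=0$, because $\langle L\rangle=1$ means that $m_0=1-\mathbb E\eta$. In particular, $m_0\le1$.

By (15), $\mathbb E[\xi_i\xi_j]\le(m_i+m_j)/2+\beta$. Substituting this into (16) yields
$$\sum_{i\in A}\sum_{j\in\bar A}\rho_i\omega_i\rho_j(m_i-m_j)\le4\beta\,\sigma(A)\Omega(A).\tag{17}$$

**Step 3: integration over time scales.** Define
$$\psi(u)=\frac1{G(u)}\sum_{j\in D_0}\rho_j\min\{\omega_j,u\}\,m_j.$$
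This function is continuous, with $\psi(\omega_r)=\mathbb ET^2$ and $\psi(u)\to m_0$ as $u\to\infty$. Away from the points $\omega_i$, differentiation and (17) give
$$-\psi'(u)=\frac1{G(u)^2}\sum_{i\in A_u}\sum_{j\in\bar A_u}\rho_i\omega_i\rho_j(m_i-m_j)\le4\beta\,\frac{\sigma(A_u)\Omega(A_u)}{G(u)^2}.$$
Integrating, we find that $\mathbb ET^2\le1+4\beta I$.

Since $m_j\le(\mathbb E\xi_j^2+\mathbb ET^2)/2$, inequality (15) implies
$$N^2\le\mathbb ET^2+2\beta\le1+(4I+2)\,C_2N^2/\alpha.$$
As $N$ is finite, taking $C_1\ge8C_2$ gives $N^2\le2$.

**Step 4: the cost.** Let $a_i$ be the number of type $i$ arrivals in a tour. The time integral of queue $i$ over the tour is at most $L(x_i+a_i)$. We have
$$\langle Lx_i\rangle=\alpha\lambda_i\omega_i\,\mathbb E[\xi_i(T+\eta)]\lesssim\alpha\lambda_i\omega_i.$$
By (11), (T3) and (C1),
$$\langle La_i\rangle\le\|L\|\big(\lambda_i\|L\|+\sqrt{\lambda_i}\big)\lesssim\lambda_i\omega_r+1\lesssim\lambda_i\omega_i.$$
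Multiplying by $c_i$, summing over $i$ and using $\langle L\rangle=1$ proves the proposition. $\square$

## D Proof of Proposition 4.5

We first assume that the data are rational.

**Step 1: relative values at the starts of tours.** A traversal, wait or slice has a duration and a queue increment whose joint law does not depend on the initial queue vector. A stop with $k$ slices remaining consists of $k$ independent such increments.

Backward recursion along a tour therefore shows that $P$ preserves the polynomials of degree at most two. It also shows that
$$\varphi(x)=\mathbb E_x\int_0^L\big(f(x(t))-\bar g\big)\,dt$$
is such a polynomial. By the definition of $\bar g$, we have $\pi(\varphi)=0$. Lemma 4.2 then implies that $h=\sum_{n\ge0}P^n\varphi$ is a polynomial of degree at most two with
$$h=\varphi+Ph.$$

This is a linear system for $\bar g$ and the $O(d^2)$ coefficients of $h$. It determines $\bar g$, as we see by applying $\pi$. By Lemma 4.2, it determines $h$ up to an additive constant, which we fix by $h(0)=0$. Thus $h$ and $\bar g$ can be computed in polynomial time.

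We next show that $h$ is bounded below. While $k$ slices remain at $i$, at least $k$ jobs are present there. The mean cost of a tour thus grows quadratically in $\sum_ix_i$, while its mean length grows linearly. Hence $S_0=\{x:\varphi(x)\le0\}$ is finite. It is nonempty because $\pi(\varphi)=0$.

Let $u=(\min_{S_0}h-h)^+$. On $S_0$ we have $u=0\le Pu$. Outside $S_0$ we have $Ph\le h$, so Jensen's inequality again gives $u\le Pu$. The function $u$ has at most quadratic growth, so the convergence established in the proof of Lemma 4.2 gives $u\le P^nu\to\pi(u)<\infty$. Thus $h$ is bounded below.

**Step 2: relative values within tours.** A *phase* $m$ is a particular traversal, wait or stop of a particular tour. It determines the server's position and an action of the MDP. The action is to switch along the edge in a traversal, and to stay otherwise. A stop at $i$ also has a counter $k$ of unfinished slices, with $1\le k\le x_i$. In other phases we put $k=0$.

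Let $h_m(k,x)$ be the expected integral of $f-\bar g$ until the current tour ends, plus the expected value of $h$ at that time. The same recursion shows that $h_m$ is a computable polynomial of degree at most two in $(k,x)$.

Each $h_m$ is bounded below on its domain. Indeed, $f-\bar g$ can be negative only during travel, waiting and the last $\lfloor\bar g/c_i\rfloor$ slices of a stop at $i$. The total mean length of these periods is bounded.

Conditioning on the first event gives
$$f(x)-\bar g+\sum_{\text{events}}(\text{rate of event})\big(\mathbb E\,h_{m'}(k',x')-h_m(k,x)\big)=0.\tag{18}$$
Here $(m',k',x')$ is the state after the event and after any instantaneous steps, such as setting the counter, skipping an empty stop or drawing a new tour.

**Step 3: the policy.** Let $\mathbf 1_r$ be the unit vector for the root. For a node $v$ lying on some tour, define
$$\Psi(v,x)=\min\ h_m(k,\,x+n\mathbf 1_r).$$
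The minimum is over phases $m$ located at $v$, integers $n\ge0$ and counters $k$ admissible for $x+n\mathbf 1_r$. The $n$ extra jobs are fictitious, and they make $\Psi$ nondecreasing in $x_r$.

The minimum is attained, since the polynomials have rational coefficients and are bounded below. For each of the polynomially many phases, we must minimize a quadratic polynomial over the integer points of a rational polyhedron in the plane. This takes polynomial time (Del Pia and Weismantel, 2014).

Let $\theta(v,x)$ be the action of a minimizing phase, with ties broken by a fixed rule. At a node lying on no tour, let $\theta$ move along a shortest path towards $r$. Once the server reaches a node on a tour, it remains on such nodes.

Apply (18) at the minimizer. Its cost term is at least $f(x)$. We compare its events with those of the MDP under $\theta(v,x)$:

- An arrival, a switch or the completion of a real job has the same rate in both systems. The resulting value of $h_{m'}$ is at least $\Psi$ at the resulting MDP state.
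- The ringing of a timer, the end of a wait or a completion at $r$ when $x_r=0$ has no counterpart in the MDP. The resulting value of $h_{m'}$ is at least $\Psi(v,x)$, so its term in (18) is nonnegative.
- If the phase is a wait and $x_r>0$, the MDP has an additional event, namely a completion at $r$. This cannot increase $\Psi$.

Writing $P_\theta$ for the transition operator of the MDP under $\theta$, we conclude that
$$f+P_\theta\Psi-\Psi\le\bar g.\tag{19}$$
Since $\Psi$ is bounded below, summing (19) over time shows that the average cost from any node on a tour is at most $\bar g$.

Inequality (19) also shows that the finite set $\{f\le\bar g+1\}$ is reached and revisited with finite expected time and cost. Initial travel from a node on no tour has finite expected cost, and $\Psi$ has at most quadratic growth. Hence, from every initial state, the chain enters a positive recurrent class with finite expected time and cost.

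Every recurrent class contains a state with the server at $r$, because type $r$ jobs must be processed. Through arrivals, it then contains all states at $r$ with componentwise larger queues. Any two recurrent classes therefore intersect, so there is only one. The average cost is consequently independent of the initial state.

For irrational data, define $\Psi$ by an infimum and choose a triple $(m,k,n)$ within $\varepsilon$ of it. The right side of (19) increases by at most $\varepsilon$ times the largest total event rate. For small $\varepsilon$ this is at most $\bar c$, and the argument is otherwise unchanged. $\square$

## E Proof of Corollary 2.2

Consider the stationary regime in Step 1 of Appendix A. Let $\pi_i$ be the probability that $x_i=0$ and the server is not at $i$. This event can begin only when the server leaves $i$, and it ends at rate at least $\lambda_i$. Switches occur at a mean rate of at most $\tau\rho_0$, so
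$$\sum_i\lambda_i\pi_i\le\tau\rho_0.$$
The server is processing with probability $\rho$. At such times, either $x_i\ge1$ or the event above holds. Thus $\mathbb Ex_i\ge\rho-\pi_i$, and
$$g^*\ge\rho\bar c-\tau\rho_0\max_i(c_i/\lambda_i)\ge\rho\bar c/2.$$
The result follows from Theorem 2.1. $\square$

## F Proof of Proposition 2.3

We recall the parts of the heuristic that are needed (Tian and Shone, 2025, Section 3.2). The *index* of a sequence of at most $K$ distinct demand points is its reward per unit time in a fluid model. In this model the server takes time $1/\tau$ per edge, empties the points in turn and earns reward at rate $c_i\mu_i$ while processing at $i$. One-element sequences always pass the heuristic's derivative test, so its rules imply the following.

1. At a node outside $D$, the sequence $(j)$ has high priority if its index is at least $\rho c_j\mu_j$. If any sequence has high priority, the server heads for the first point of a high-priority sequence with the largest index.
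2. At a nonempty demand point $v$, the server attempts to leave if, for some $j\ne v$, going to $j$, emptying it and returning has reward rate at least $\rho c_j\mu_j+(1-\rho)c_v\mu_v$.

These rules are unaffected by a change of time unit, so we work in continuous time without normalizing the rates. Take a path of $n\ge2$ edges with demand points $1$ and $2$ at its ends. For an integer $\mu\ge4$, put $\varepsilon=1/(2\mu n)$ and
$$\tau=\lambda_1=\mu_2=1,\qquad\mu_1=\mu,\qquad c_1=1/\mu,\qquad\lambda_2=c_2=\varepsilon.$$
Then $\rho=1/\mu+\varepsilon<2/\mu$. Fix $\mu$ so that $2/\mu<\bar\rho$.

Suppose that $x_1\ge1$ and the server is at an interior node, at distance $k$ from point $1$. The index of $(1)$ is
$$\frac{x_1+k}{x_1+\mu k}\ge\frac{1+n}{1+\mu n}>\rho,$$
so $(1)$ has high priority. The index of $(2)$ is below $\varepsilon$.

Compared with $(1)$, the sequence $(2,1)$ delays the arrival at point $1$ by some time $u>0$. This adds $u\mu/(\mu-1)$ to the duration and at most $\varepsilon u+u/(\mu-1)$ to the reward. The added reward per unit of added time is below $\rho$, so $(2,1)$ also has a smaller index than $(1)$. By rule 1, the server heads for point $1$.

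An excursion from point $1$ can therefore reach point $2$ only by making at least $n-1$ further switches before the next type $1$ arrival. This has probability at most $2^{1-n}$.

If the server is at point $2$ and $x_1\ge2\mu n$, the round trip to point $1$ has reward rate at least $1/2>\rho+\varepsilon$. By rule 2, type $2$ jobs are processed only while $x_1<2\mu n$. Since $x_1$ increases at unit rate throughout an excursion, the expected processing time after first reaching point $2$ is at most $2\mu n$.

Excursions start at rate at most one. The expected number of type $2$ completions by time $t$ is thus at most $2\mu n\,2^{1-n}t+O(1)$. For large $n$, the coefficient of $t$ is smaller than $\lambda_2=1/(2\mu n)$. Hence $\mathbb Ex_2(t)$ grows linearly, and the average cost is infinite. $\square$
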